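\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\ft}{\tilde f}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\BetaDist}{\mathrm{Beta}}
\newcommand{\GammaDist}{\mathrm{Gamma}}

\title{A Short Proof of the Heat-Ball Hierarchy for Fokker--Planck Equations:\\
Mean-Value Identities, Residuals, and Exact Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model with nonlinear forward drift usually has no explicit
transition kernel, which makes local relations for its density useful. Bai,
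Du, Lai and Jia obtained such relations on heat balls for $u$, $\log u$,
$u\log u$ and $\nabla\log u$. Their analytic content is Watson's mean-value
formula with a source, for which those authors invoke the monotonicity
computation in Evans's textbook.

We prove the identities from first principles, under the same hypotheses. The
proof applies Green's identity once, on a Euclidean ball, with the test
function $\Phi-1-\log\Phi$, where $\Phi$ is the heat kernel. It needs no
derivative in the radius, no integral over a heat sphere, no coarea formula
and no smoothing. The total mass of Watson's weight comes out of the argument
and does not have to be computed. The small-radius limit of the residual
follows without a Taylor expansion. We also recover the Beta--Gamma
factorization of the heat-ball measures by mapping the heat ball onto a
half-space.
\end{abstract}

\noindent\textbf{Keywords}: Fokker--Planck equation, Heat ball, Watson's
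formula, Test function, Exact sampling

%==========================================================
\section{Introduction}\label{sec:intro}
%==========================================================

Generative diffusion models depend on the score $\nabla\log u$ of a density
that, after a change of time, solves
\begin{equation}\label{eq:heat}
  \partial_\tau u-\Delta u=-\nabla\cdot(\ft u).
\end{equation}
For a general drift $\ft$, Bai, Du, Lai and Jia~\cite{BDLJ} express each of
$u$, $\log u$ and $u\log u$ at a point as a weighted mean over a heat ball plus
an integral of a source. This \emph{mean-value hierarchy}
\cite[Theorem~3.2]{BDLJ} underlies their score identity, estimators and walks.
We take it as their main theorem and give it a simpler proof.

The difficulty lies in the mean-value formula for $\partial_\tau F-\Delta F=h$.
That formula is classical. For $h=0$ it is due to Pini in one dimension and to
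Watson~\cite{Watson} in general; see \cite[Example~5]{EKNT} and~\cite{MPP} for
the history and for versions with a source. There are two standard proofs.

The first, from \cite[\S2.3.2]{Evans}, is the one invoked in~\cite{BDLJ}. It
differentiates the mean with respect to the radius and integrates by parts
three times, with weights that are singular at the vertex of the heat ball.
The computation passes through $\nabla\partial_\tau F$, which a $C^{2,1}$
function need not have, so $F$ is first mollified. It only compares different
radii. To finish, one shrinks the radius to zero and evaluates the total mass
of the weight in a separate calculation.

The second applies the divergence theorem with the test function $\Phi-y$ on
the region $\{\Phi>y\}$, truncated near its vertex, where $\Phi$ is the heat
kernel. The boundary flux gives Fulks's formula on a heat
sphere~\cite{Fulks}. The volume formula is then obtained by averaging over the
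level $y$ and converting the surface integrals with the coarea formula. This
route extends to variable coefficients~\cite{FG,GL,MPP}.

Our proof starts from the observation that Watson's weight is
$|\nabla\log\Phi|^2=(\partial_\sigma-\Delta)\log\Phi$. Hence the function
\[
  K=\Phi-1-\log\Phi
\]
is sent by the heat operator to minus that weight. It also vanishes
\emph{together with its gradient} on the boundary $\{\Phi=1\}$ of the heat
ball. Testing against $K$ therefore gives the volume formula directly, at one
fixed radius and with no boundary flux. The tools are the chain rule, Green's
identity on a Euclidean ball, and the basic theorems of Lebesgue integration.
No mean-value theorem and no result of~\cite{BDLJ} is assumed.

Section~\ref{sec:model} fixes the hypotheses. Section~\ref{sec:heatball} proves
the hierarchy, the score identity and the residual limit.
Section~\ref{sec:sampling}, which is independent of those proofs, derives the
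other principal result of~\cite{BDLJ}, the Beta--Gamma factorization.

\paragraph{Other related work.}
The idea of correcting a fundamental solution so that it meets zero with zero
gradient is Caffarelli's, for elliptic equations, where the correction for the
Laplacian is a paraboloid~\cite{Caffarelli,BlankHao}. The function $K$ is a
parabolic counterpart. Differentiating an integral over time slices is
standard, and so is localizing the heat kernel by a cutoff; see
\cite[\S1]{EKNT} and~\cite{ChangLara}. The closest parabolic argument is that
of Ecker, Knopf, Ni and Topping \cite[Theorem~7]{EKNT}, who work on evolving
manifolds and also write the weight as $|\nabla\log\Phi|^2$. They test against
smoothed truncations of $\log\Phi$, differentiate in the radius and then remove
the smoothing. Deaconu and Herrmann~\cite{DH} derive the heat-sphere formula
from It\^o's formula and the exit law of Brownian motion through a moving
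boundary. The kernel $K$ is implicit in the classical source terms, which
reduce to it when their radial integral is carried out. The contribution here
is to use it as the test function, which we have not seen done before.

%==========================================================
\section{Problem setup}\label{sec:model}
%==========================================================

Let $d\ge1$. A function is $C^{2,1}$ if it is continuous together with its time
derivative and its spatial derivatives up to order two. The operators $\nabla$
and $\Delta$ act in space. Equation~\eqref{eq:heat} is understood pointwise,
with $\ft$ differentiable in $x$. No bound or growth condition is placed on
$\ft$ or $u$. Positivity and regularity of $u$ are hypotheses of
\cite[Theorem~3.2]{BDLJ}, so existence theory plays no part.

If $\varphi$ is $C^{2,1}$ and $\beta$ is $C^2$ on an open interval containing
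its range, the chain rule gives
\begin{equation}\label{eq:chain}
  (\partial_\tau-\Delta)\beta(\varphi)
  =\beta'(\varphi)\,(\partial_\tau-\Delta)\varphi
   -\beta''(\varphi)\,|\nabla\varphi|^2 .
\end{equation}
This one rule will produce both Watson's weight and the sources of the
hierarchy.

%==========================================================
\section{The heat-ball mean-value hierarchy}\label{sec:heatball}
%==========================================================

\subsection{Heat balls}

For $z\in\R^d$ and $\sigma>0$ put
\[
  \Phi(z,\sigma)=(4\pi\sigma)^{-d/2}e^{-|z|^2/(4\sigma)},\qquad
  \psi_0=\log\Phi,\qquad
  \kappa=\frac{|\nabla\Phi|^2}{\Phi^2}=\frac{|z|^2}{4\sigma^2}.
\]
The unit heat ball is the bounded set $\Ecal_1=\{\Phi\ge1\}$. For
$0<\sigma\le1/(4\pi)$ its slice at time $\sigma$ is the ball
$B_\sigma=\{|z|\le R(\sigma)\}$, where $R(\sigma)^2=-2d\sigma\log(4\pi\sigma)$.
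Later slices are empty.

Fix $(x_0,\tau_0)$ and $r>0$. The heat ball $\Ecal(x_0,\tau_0;r)$ is the image
of $\Ecal_1$ under $(z,\sigma)\mapsto(x_0+rz,\tau_0-r^2\sigma)$. For any
function $F$ we write $F_r(z,\sigma)=F(x_0+rz,\tau_0-r^2\sigma)$. The mean and
the source term of~\cite{BDLJ}, evaluated at $(x_0,\tau_0)$, are
\begin{equation}\label{eq:MS}
  M_r[F]=\iint_{\Ecal_1}\kappa\,F_r\,\dd z\,\dd\sigma,\qquad
  S_r[h]=d\iint_{\Ecal_1}\psi_0\int_0^r\rho\,h_\rho\,\dd\rho\,\dd z\,\dd\sigma .
\end{equation}

\subsection{Mean-value identities}

Define the test function by
\[
  K=k(\Phi),\qquad
  k(y)=\begin{cases}y-1-\log y,&y\ge1,\\ 0,&0<y\le1.\end{cases}
\]
Since $k(1)=k'(1)=0$, the function $K$ is $C^1$ on $\{\sigma>0\}$, and both $K$
and $\nabla K$ vanish on $\partial B_\sigma$. On $\Ecal_1$ it agrees with the
smooth function $\Phi-1-\log\Phi$. As $\partial_\sigma\Phi=\Delta\Phi$, the
chain rule~\eqref{eq:chain} gives
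\begin{equation}\label{eq:K}
  \partial_\sigma K=\Delta K-\kappa\qquad\text{inside }\Ecal_1 .
\end{equation}

\begin{lemma}[Watson's formula with a source]\label{lem:watson}
Let $F$ be $C^{2,1}$ near the closure of $\Ecal(x_0,\tau_0;r)$, and put
$h=\partial_\tau F-\Delta F$. Then $F(x_0,\tau_0)=M_r[F]+S_r[h]$.
\end{lemma}

\begin{proof}
\emph{Step 1 (Green's identity).} The product $KF_r$, taken to be zero outside
$\Ecal_1$, is $C^1$ on $\{\sigma>0\}$ and has bounded support. So
\[
  I(\sigma):=\int_{\R^d}KF_r\,\dd z
\]
can be differentiated under the integral sign. By~\eqref{eq:K} and
$\partial_\sigma F_r=-\Delta F_r-r^2h_r$, for $0<\sigma<1/(4\pi)$ we have
\[
  I'(\sigma)=\int_{B_\sigma}(F_r\,\Delta K-K\,\Delta F_r)\,\dd z
  -\int_{B_\sigma}(\kappa F_r+r^2Kh_r)\,\dd z .
\]
The first integral is zero by Green's identity, because $K$ and $\nabla K$
vanish on $\partial B_\sigma$.

\emph{Step 2 (endpoints).} We have $I(1/(4\pi))=0$, since that slice is a
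point. Substituting $z=\sqrt\sigma\,\zeta$ gives
\[
  I(\sigma)=\int_{\R^d}\sigma^{d/2}\,k\bigl(\sigma^{-d/2}\Phi(\zeta,1)\bigr)\,
  F_r(\sqrt\sigma\,\zeta,\sigma)\,\dd\zeta .
\]
Now $0\le k(y)\le y$, and $k(y)/y\to1$ as $y\to\infty$. The factor in front of
$F_r$ is therefore dominated by the probability density $\Phi(\zeta,1)$ and
tends to it as $\sigma\to0$. As $F_r$ is bounded on $\Ecal_1$ and continuous at
the origin, $I(0^+)=F(x_0,\tau_0)$. Integrating $I'$ gives
\begin{equation}\label{eq:main}
  F(x_0,\tau_0)=\int_0^{1/(4\pi)}\!\!\int_{B_\sigma}
  (\kappa F_r+r^2Kh_r)\,\dd z\,\dd\sigma ,
\end{equation}
at first as an improper integral at $\sigma=0$. The case $F\equiv1$ shows that
the nonnegative weight $\kappa$ has integral one over $\Ecal_1$. Also
$0\le K\le\Phi$. So both terms converge absolutely, and the first is $M_r[F]$.

\emph{Step 3 (the source term).} It remains to match the second term with the
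definition~\eqref{eq:MS}. We claim that, for every $h$ continuous on the closed
heat ball,
\begin{equation}\label{eq:SK}
  S_r[h]=r^2\iint_{\Ecal_1}Kh_r\,\dd z\,\dd\sigma .
\end{equation}
In~\eqref{eq:MS} put $\rho=r\eta$ and take $(\eta z,\eta^2\sigma)$ as the new
space--time variable. Since $\Phi(z/\eta,\sigma/\eta^2)=\eta^d\Phi(z,\sigma)$,
this turns $S_r[h]$ into the integral of $r^2h_r$ against
\[
  d\int_0^1\eta^{-d-1}\log_+(\eta^d\Phi)\,\dd\eta
  =\int_1^\infty\log_+\frac{\Phi}{y}\,\dd y=k(\Phi),
\]
where $\log_+=\max(\log,0)$ and $y=\eta^{-d}$. Fubini's theorem applies because
$h$ is bounded and $K$ is integrable.
\end{proof}

\begin{remark}[Why this test function]\label{rem:why}
By~\eqref{eq:chain}, a function $k(\Phi)$ produces the weight $\kappa$ when
$k''(y)=y^{-2}$. It produces no boundary term when $k(1)=k'(1)=0$. These
conditions determine $k$. Equivalently,
$K=\int_1^\infty(\Phi-y)_+\,y^{-2}\,\dd y$. The average over levels, which the
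heat-sphere proof takes after integrating by parts, is here taken beforehand,
when it is still an elementary integral in one variable.
\end{remark}

For a positive solution $u$ of~\eqref{eq:heat}, set $v=\log u$, $w=u\log u$ and
$s=\nabla v$. Table~\ref{tab:sources} lists the sources used in~\cite{BDLJ}.

\begin{table}[ht]
\centering
\caption{The members $F$ of the hierarchy and their sources $h_F$.}
\label{tab:sources}
\begin{tabular}{ll}
\toprule
$F$ & $h_F$\\
\midrule
$u$ & $-\nabla\cdot(\ft u)$\\
$v$ & $|\nabla v|^2-\ft\cdot\nabla v-\nabla\cdot\ft$\\
$w$ & $-\nabla\cdot(\ft w)-u|\nabla v|^2-u\,\nabla\cdot\ft$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Mean-value hierarchy; {\cite[Theorem~3.2]{BDLJ}}]
\label{thm:hierarchy}
Let $u\in C^{2,1}_{\mathrm{loc}}(\R^d\times(0,\infty))$ be a positive solution
of~\eqref{eq:heat}. If $x_0\in\R^d$, $\tau_0>0$ and $0<r<\sqrt{4\pi\tau_0}$,
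then
\begin{equation}\label{eq:hierarchy}
  F(x_0,\tau_0)=M_r[F]+S_r[h_F]\qquad\text{for each }F\in\{u,v,w\}.
\end{equation}
\end{theorem}

\begin{proof}
On the closed heat ball $\tau\ge\tau_0-r^2/(4\pi)>0$, so
Lemma~\ref{lem:watson} applies to $F=\beta(u)$ for every
$\beta\in C^2(0,\infty)$. By~\eqref{eq:heat} and~\eqref{eq:chain},
\[
  \partial_\tau F-\Delta F
  =-\ft\cdot\nabla F-u\beta'(u)\,\nabla\cdot\ft-u^2\beta''(u)\,|\nabla v|^2 .
\]
For $F=u,v,w$ the pair $(u\beta'(u),u^2\beta''(u))$ is $(u,0)$, $(1,-1)$ and
$(w+u,u)$, respectively. These give the three rows of
Table~\ref{tab:sources}.
\end{proof}

\begin{corollary}[Score identity; {\cite[Corollary~3.3]{BDLJ}}]\label{cor:score}
Assume also that $h_v\in C^1$. Then
\[
  s(x_0,\tau_0)=M_r[s]+S_r[\nabla h_v],\qquad
  \nabla h_v=(\nabla s)^{\!\top}(2s-\ft)-(\nabla\ft)^{\!\top}s
  -\nabla(\nabla\cdot\ft),
\]
where $(\nabla s)_{ij}=\partial_js_i$ and $(\nabla\ft)_{ij}=\partial_j\ft_i$.
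\end{corollary}

\begin{proof}
The weights $\kappa$ and $K$ are integrable on $\Ecal_1$, while $\nabla v$ and
$\nabla h_v$ are continuous on $\{\tau>0\}$. We may therefore
differentiate~\eqref{eq:main} with $F=v$ in $x_0$ under the integral, and then
use~\eqref{eq:SK}. The second formula is the product rule applied to
$h_v=|s|^2-\ft\cdot s-\nabla\cdot\ft$.
\end{proof}

\subsection{Small-radius limit}

The residual of a pair $(F,h)$ at $(x_0,\tau_0)$ is
$\mathcal R_r[F;h]=F(x_0,\tau_0)-M_r[F]-S_r[h]$. By
Theorem~\ref{thm:hierarchy} and Corollary~\ref{cor:score}, it vanishes for
$(v,h_v)$ and $(s,\nabla h_v)$. This is part~(ii) of
\cite[Theorem~3.6]{BDLJ}. The next statement is part~(i), with an explicit
error bound. As in~\cite{BDLJ}, let
$C_1=\iint_{\Ecal_1}|z|^2/\sigma=4\iint_{\Ecal_1}\sigma\kappa$.

\begin{corollary}[Residual limit]\label{cor:residual}
Let $F$ be $C^{2,1}$ and $h$ continuous near the closed heat ball, and put
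$D=\partial_\tau F-\Delta F-h$. Then
\[
  \Bigl|\frac{4}{C_1r^2}\,\mathcal R_r[F;h]-D(x_0,\tau_0)\Bigr|
  \le\sup_{\Ecal(x_0,\tau_0;r)}\bigl|D-D(x_0,\tau_0)\bigr|,
\]
and the right side tends to zero as $r\to0$.
\end{corollary}

\begin{proof}
By~\eqref{eq:main} and~\eqref{eq:SK},
$\mathcal R_r[F;h]=r^2\iint_{\Ecal_1}KD_r$. Applying~\eqref{eq:main} to the
function $\tau-\tau_0$ gives
$\iint_{\Ecal_1}K=\iint_{\Ecal_1}\sigma\kappa=C_1/4$. Hence the scaled residual
is the mean of $D_r$ under the probability density $4K/C_1$. This proves the
bound, and the limit follows from the continuity of $D$.
\end{proof}

%==========================================================
\section{Exact sampling on heat balls}\label{sec:sampling}
%==========================================================

The integrals in~\eqref{eq:MS} are sampled in~\cite{BDLJ} by means of the next
theorem. Its proof there is already a direct change of variables, and the
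proof below is of similar length. Its advantage is that it replaces the moving
balls $B_\sigma$ by a fixed half-space, on which every weight is a Gaussian
times an exponential, up to powers. Up to reparametrization, the coordinates
are the ``radial trace'' coordinates of Bao et al.\ \cite[\S4.2]{Bao}; see also
\cite[\S2]{DH}.

\begin{theorem}[Exact factorization; {\cite[Theorem~4.1]{BDLJ}}]\label{thm:family}
Suppose that $\alpha:=d/2+a>0$, $b>-1$ and $\lambda:=\alpha-c+1>0$, and put
$m=\alpha+b$. Then
\begin{equation}\label{eq:mass}
  \iint_{\Ecal_1}|z|^{2a}\psi_0^b\sigma^{-c}\,\dd z\,\dd\sigma
  =\frac{\pi^{d/2}}{\Gamma(d/2)}\,\mathrm B(\alpha,b+1)\,
   \frac{(2d)^m}{4^b(4\pi)^\lambda}\,\frac{\Gamma(m+1)}{\lambda^{m+1}} .
\end{equation}
Under the probability measure obtained by normalizing this weight, the
variables $\hat z=z/|z|$, $t=|z|^2/R(\sigma)^2$ and $Y=-\log(4\pi\sigma)$ are
independent, with
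\[
  \hat z\sim\mathrm{Unif}(\Sph^{d-1}),\qquad
  t\sim\BetaDist(\alpha,b+1),\qquad
  Y\sim\GammaDist(m+1,\ \text{rate }\lambda).
\]
\end{theorem}

\begin{proof}
Put $\xi=z/(2\sqrt\sigma)$ and $q=|\xi|^2$. Then $q+\psi_0=\frac d2Y$ and
$t=q/(q+\psi_0)$, and $(z,\sigma)\mapsto(\xi,\psi_0)$ maps $\Ecal_1$
bijectively onto $\R^d\times[0,\infty)$. At fixed $\sigma$ we have
$\dd z=(4\sigma)^{d/2}\dd\xi$, and at fixed $\xi$ we have
$|\dd\sigma|=\frac2d\sigma\,|\dd\psi_0|$. With $\theta=2\lambda/d$, so that
$(4\pi\sigma)^\lambda=e^{-\theta(q+\psi_0)}$, this gives
\[
  |z|^{2a}\psi_0^b\sigma^{-c}\,\dd z\,\dd\sigma
  =\frac{2\cdot4^\alpha}{d\,(4\pi)^\lambda}\,
   \bigl(|\xi|^{2a}e^{-\theta|\xi|^2}\dd\xi\bigr)
   \bigl(\psi_0^b\,e^{-\theta\psi_0}\dd\psi_0\bigr).
\]
The two brackets have masses $\pi^{d/2}\Gamma(\alpha)\theta^{-\alpha}/\Gamma(d/2)$
and $\Gamma(b+1)\theta^{-b-1}$, which yields~\eqref{eq:mass}. The first bracket
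is radial. So $\hat z$, $q$ and $\psi_0$ are independent, $\hat z$ is uniform,
and $q$ and $\psi_0$ are Gamma variables of shapes $\alpha$ and $b+1$ with the
same rate $\theta$. The usual substitution $(q,\psi_0)=\frac d2Y\,(t,1-t)$, whose
Jacobian is proportional to $Y$, turns their joint density into a multiple of
$t^{\alpha-1}(1-t)^b\,Y^me^{-\lambda Y}$.
\end{proof}

%==========================================================
\section{Conclusion}\label{sec:conclusion}
%==========================================================

The mean-value hierarchy of~\cite{BDLJ} is the fundamental theorem of calculus
for the function $\sigma\mapsto\int KF_r\,\dd z$. The kernel
$K=\Phi-1-\log\Phi$ supplies every term: its singularity gives the point value,
its image under the heat operator gives Watson's weight, and $K$ itself weights
the source. Because $K$ is nonnegative, the scaled heat-ball residual is an
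exact average of the differential residual at every admissible radius. The
well-posedness theory, variance bounds and experiments of~\cite{BDLJ} are not
needed for these conclusions and have not been revisited.

\end{document}
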